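# Resonance in Asynchronous ADMM with Master-Side Dual Updates: Penalty Thresholds and Matching Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Hong, Liao and Wang analyzed an asynchronous ADMM in which the master updates all $N$ multipliers in every iteration. For $\sigma^2$-strongly convex local costs, delay bound $\tau$ and proximal weight $\gamma=0$, they proved convergence for penalties $\rho$ up to order $\sigma^2/\tau^2$. We determine how far this condition can be relaxed, in the worst case over problems and arrival schedules, for $N,\tau\ge3$. When $\gamma=0$, the threshold for $\rho$ lies between $\sigma^2/(2\tau-1)$ and $\sigma^2/(\tau-2)$. A proximal term can lower it, and $\sigma^2/\tau^2$ is the best order that holds for all $\gamma$. If $\gamma/(N\sigma^2)\to\infty$ and $\gamma/(N\sigma^2\tau)\to0$, the threshold is $(1+o(1))\pi^2\gamma/(16N\tau^2)$. The cause is a resonance. The proximal term makes the master oscillate, and replies older than a quarter period can sustain the oscillation.

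## I. Introduction

### A. Background

Consider the problem
$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^N f_i(x)+h(x),\tag{1}$$
where worker $i$ holds $f_i$ and a master holds $h$. Reference [1] gives two asynchronous versions of ADMM for (1). In the first, a multiplier changes only when its worker finishes a subproblem. In the second [1, Algorithm 4], the master changes every multiplier in every iteration. Both allow a proximal term of weight $\gamma$ in the master's step, and [1, Theorem 1] uses this term to stabilize the first version.

This paper concerns the second version. For $\sigma^2$-strongly convex $f_i$, [1, Theorem 2] proves an ergodic $O(1/k)$ rate when
$$\gamma=0,\qquad \rho\le\frac{\sigma^2}{(5\tau-3)\max\{2\tau,3(\tau-1)\}}.\tag{2}$$
The experiments in [1] suggest that strong convexity and a small penalty are both needed. They leave open whether the order $\tau^{-2}$ is right, and whether $\gamma>0$ helps.

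### B. Related Works

The analyses in [2]–[5] treat schemes in which a dual block moves once per local solve. We know of no improvement of (2), or lower bound, for the scheme studied here.

Delayed proximal gradient methods admit step sizes of order $1/\tau$ [6], so that order is natural when $\gamma=0$. See also [7] on asynchronous dual ascent. Sufficient conditions of order $\tau^{-2}$ appear for delayed primal-dual methods in [8]. Reference [9] shows by example that a different primal-dual method can fail when agents hold different dual variables.

Our proofs borrow three classical ideas. The use of time shifts together with monotonicity goes back to Zames and Falb [10]. The bound on cross terms of a subdifferential is in the spirit of Brezis and Haraux [11]. Constructing a cycle from the response to a square wave is Tsypkin's method for relay systems [12].

### C. Contributions

For $\gamma=0$, we improve (2) by a factor of order $\tau$ and show that the new bound is asymptotically within a factor two of optimal. Our examples also confirm that strong convexity cannot be dropped.

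The main contribution concerns $\gamma>0$. We show that the convergence condition changes abruptly at $\gamma=(16/\pi^2)N\rho\tau^2$. On either side of this value, at any fixed relative distance from it, we determine the condition up to a constant factor. The convergence results allow nonsmooth costs in any dimension. The counterexamples are smooth and one-dimensional, with $h=0$.

**Synopsis:** Section II describes the algorithm. Section III states the results and proves convergence. Section IV gives the examples, and Section V concludes. The lemmas are proved in the appendices.

## II. ADMM with Master-Side Dual Updates

### A. Algorithm Description

At each time $t\ge1$, a nonempty set of workers *arrives*. These workers deliver their replies and receive the master's updated variables. Time $0$ counts as an arrival of every worker.

**Assumption 1.** Consecutive arrivals of each worker are at most $\tau$ apart.

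**Assumption 2.** Each $f_i:\mathbb R^d\to\mathbb R$ is $\sigma^2$-strongly convex, and $h$ is closed, proper and convex.

Initially all primal variables equal $x^0$, and the multipliers are arbitrary. Each $x_i$ keeps its initial value until worker $i$ first replies. From then on, let $s_i(t)$ be that worker's second most recent arrival in $[0,t]$. The function $s_i$ is nondecreasing, and $1\le t-s_i(t)\le2\tau-1$. Algorithm 4 of [1] reads
$$\begin{aligned}
x_i^t&=\arg\min_x\ f_i(x)+\langle\lambda_i^{s_i(t)},x\rangle+\tfrac\rho2|x-x_0^{s_i(t)}|^2,\\
x_0^t&=\arg\min_x\ h(x)-\textstyle\sum_i\langle\lambda_i^{t-1},x\rangle+\tfrac\rho2\sum_i|x_i^t-x|^2+\tfrac\gamma2|x-x_0^{t-1}|^2,\\
\lambda_i^t&=\lambda_i^{t-1}+\rho(x_i^t-x_0^t),\qquad i=1,\dots,N.
\end{aligned}$$

Let $x^\star$ and $F^\star$ be the minimizer and optimal value of (1). We say that a run *converges* if its multipliers are bounded, $\sum_t|x_i^t-x^\star|^2<\infty$ for $0\le i\le N$, and the averages $\bar x_i^k=k^{-1}\sum_{t=1}^kx_i^t$ satisfy
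$$\Big|\sum_if_i(\bar x_i^k)+h(\bar x_0^k)-F^\star\Big|+\sum_i|\bar x_i^k-\bar x_0^k|=O(1/k).\tag{3}$$
A run *fails* if some average $\bar x_i^k$ does not tend to $x^\star$.

### B. Normal Form

The dynamics depend on the parameters
$$\varepsilon=\frac{\rho}{\sigma^2+\rho},\qquad\kappa=\frac{\gamma}{N\rho}.$$
Choose $\lambda_i^\star\in-\partial f_i(x^\star)$ with $\sum_i\lambda_i^\star\in\partial h(x^\star)$, and put
$$v^t=x_0^t-x^\star,\quad u_i^t=\frac{\lambda_i^t-\lambda_i^\star}{\rho},\quad y_i^t=u_i^t-v^t,\quad p_i^t=\frac{x^\star-x_i^t}{\varepsilon}.$$
The functions
$$g_i(x)=\frac{f_i(x^\star+x)-f_i(x^\star)+\langle\lambda_i^\star,x\rangle}{\rho}+\frac{|x|^2}2,\qquad H(x)=\frac{h(x^\star+x)-h(x^\star)-\sum_i\langle\lambda_i^\star,x\rangle}{N\rho}$$
are nonnegative and vanish at $0$. Since $g_i$ is $1/\varepsilon$-strongly convex, $\varphi_i(y)=g_i^*(-y)/\varepsilon$ is convex with a 1-Lipschitz gradient, and $\varphi_i\ge0=\varphi_i(0)$. Writing $\Delta u^t=u^t-u^{t-1}$, the optimality conditions become
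$$p_i^t=\nabla\varphi_i(y_i^{s_i(t)}),\quad\Delta u_i^t=-\varepsilon p_i^t-v^t,\quad\kappa\Delta v^t=\bar u^t-n^t,\quad n^t\in\partial H(v^t).\tag{4}$$
Here $\bar u$ is the mean over workers. We move the time origin forward by $2\tau$, so that (4) holds for all $t\ge1$.

Worker-indexed vectors carry the inner product $N^{-1}\sum_i\langle\cdot_i,\cdot_i\rangle$, and $y^{s(t)}$ has components $y_i^{s_i(t)}$. Cocoercivity of $\nabla\varphi_i$ gives
$$w^t:=\langle p^t,y^{s(t)}\rangle\ge|p^t|^2.$$

## III. Convergence Analysis

### A. Main Results

**Theorem 1.** Under Assumptions 1 and 2, every run converges in each of the following cases.

(a) $\gamma=0$ and $\rho\le\sigma^2/(2\tau-1)$.

(b) $\varepsilon(\tau+\min\{\kappa,\tau^2\})\le c$, where $c>0$ is an absolute constant.

(c) $\kappa\ge\theta\tau^2$ with $\theta>16/\pi^2$, and $\varepsilon\tau\le c_\theta$, where $c_\theta>0$ depends only on $\theta$.

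**Theorem 2.** In each of the following cases, some run satisfying Assumptions 1 and 2 fails. It has $d=1$, $h=0$, and $C^\infty$ costs with Lipschitz gradients.

(a) $N\ge3$, $\tau\ge3$, $\gamma\ge0$ and $\rho>\sigma^2/(\tau-2)$.

(b) $N=2$, $\tau=2$, $\gamma=0$ and $\rho\ge3\sigma^2$.

(c) $N\ge2$, $\kappa\le\theta\tau^2$ with $0<\theta<16/\pi^2$, and $\varepsilon\kappa\ge C_\theta$, where $C_\theta$ depends only on $\theta$.

For $N\ge3$, the largest admissible $\varepsilon$ therefore has order $1/(\tau+\kappa)$ below the transition and order $1/\tau$ above it, with constants depending on $\theta$. It jumps from order $\tau^{-2}$ to order $\tau^{-1}$.

The location of the jump has a simple explanation. When $p=n=0$ and $\kappa$ is large, (4) rotates $(\bar u,\sqrt\kappa v)$ by about $\kappa^{-1/2}$ per step and removes only about $1/\kappa$ of its energy. A reply can be about $2\tau$ steps old. This exceeds a quarter period when $2\tau/\sqrt\kappa>\pi/2$.

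Let $\rho^\star(\gamma)$ be the supremum of those $\bar\rho$ for which every run with $\rho\le\bar\rho$ converges, for given $N,\sigma,\tau$.

**Corollary 1.** Let $N,\tau\ge3$ and $g=\gamma/(N\sigma^2)$.

(a) $\sigma^2/(2\tau-1)\le\rho^\star(0)\le\sigma^2/(\tau-2)$. More generally, $\rho^\star=\Theta(\sigma^2/\tau)$ if $g\le c/2$ or $g\ge\tau$.

(b) $\inf_{\gamma\ge0}\rho^\star(\gamma)=\Theta(\sigma^2/\tau^2)$.

(c) If $g\to\infty$ and $g/\tau\to0$, then
$$\rho^\star(\gamma)=(1+o(1))\,\frac{\pi^2\gamma}{16N\tau^2}.$$

### B. Proof of Theorem 1 and Corollary 1

Below, $c$ and $C$ are positive constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$. They are absolute, except that for part (c) they may depend on $\theta$. Sums run over $1\le t\le K$. The symbol $O(1)$ denotes a quantity that may depend on the run but is bounded in $K$.

Put $V^t=\sqrt\kappa v^t$, $S^t=(u^t,V^t)$ and $E^t=|S^t|^2/2$. Define the nonnegative quantities
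$$P=\sum|p^t|^2,\quad W=\varepsilon\sum w^t,\quad Q=\sum|\Delta S^t|^2,\quad Z=\sum\langle n^t,v^t\rangle,$$
$$Z_T=\sum_{t>T}\langle n^t-n^{t-T},v^t-v^{t-T}\rangle.$$
Note that $\varepsilon P\le W$ and $\sum|v^t|^2\le2Q+2\varepsilon^2P$.

**Lemma 1.** For integers $T,\Lambda\ge1$,
$$E^K+Z+Q/2+\varepsilon\sum\langle p^t,u^t\rangle=E^0,\tag{5}$$
$$Z_T\le-\varepsilon\sum_{t>T}\langle p^t-p^{t-T},u^t-u^{t-T}\rangle+O(1),\tag{6}$$
$$|S^t-S^{t-T}|\le|S^{t-1}-S^{t-1-T}|+\varepsilon|p^t-p^{t-T}|\quad(t>T),\tag{7}$$
$$\sum_{|t-t'|\le\Lambda}|\langle n^t,v^{t'}\rangle|\le(2\Lambda+1)Z+\sum_{T\le\Lambda}Z_T.\tag{8}$$

**Proof:** See Appendix A. ∎

The next lemma bounds the error caused by stale data.

**Lemma 2.** Let $M^2=\sum|u^t-y^{s(t)}|^2$. If $\kappa=0$, then
$$M\le\sqrt{4\tau^2-3\tau+1}\;\varepsilon\sqrt P+O(1).$$
For every $\kappa\ge0$,
$$M^2\lesssim(\tau+\min\{\kappa,\tau^2\})(Z+Q)+\varepsilon^2\tau^2P+O(1).$$

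**Proof:** See Appendix B. ∎

For part (c) we must also track the phase of the oscillation. Assume $\kappa\ge\theta\tau^2$ and $\varepsilon\tau\le1/4$, and set
$$\omega=\kappa^{-1/2},\qquad b=\varepsilon/\omega,\qquad D=2\tau\omega,\qquad R=\omega K.$$
Then $\omega<1$, $bD=2\varepsilon\tau$, and $D\le\bar D:=\max\{1,2/\sqrt\theta\}<\pi/2$.

Regard $p,u,V,n,w$ as step functions of $r$, taking their time-$t$ values on $(\omega(t-1),\omega t]$. On that interval put $s_i(r)=\omega s_i(t)$. Let $Y$ be piecewise linear with $Y(\omega t)=y^t$. Then
$$p_i(r)=\nabla\varphi_i(Y_i(s_i(r))),\qquad0\le r-s_i(r)\le D.$$

Write $z(r)=(\cos r,\sin r)$. A *sinusoid* is a function $Bz(\cdot)$ with $B\in\mathbb R^{d\times2}$. Let $o_r$ be the sinusoid whose derivative is the $L^2$ projection of $-V$ onto the sinusoids on $J_r=[r-\pi,r+\pi]$. Define
$$\Xi=\int_\pi^{R-\pi}\|Y'-o_r'\|^2_{L^2(J_r)}\,dr+\int_0^R|u-Y|^2,\qquad\Gamma=b\int_\pi^{R-\pi}\langle p(r),o_r(r)\rangle\,dr,$$
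$$A=\frac bN\sum_i\int_\pi^{R-\pi}\max_{r'}\langle p_i(r),o_r(r')\rangle\,dr,\qquad\bar E=\max_{0\le t\le K}E^t,\qquad\mathcal R=\sqrt{bW\Xi}+b\bar E.$$
Thus $\Xi$ measures the departure from sinusoidal motion, and $|\Gamma|\le A$.

**Lemma 3.** $\Gamma\le C\mathcal R+O(1)$ and $\Xi\lesssim Z+Q+A+b(W+\bar E)+O(1)$.

**Proof:** See Appendix C. ∎

The last lemma says that the workers remove energy from nearly sinusoidal motion. This is where the bound $\pi/2$ is needed.

**Lemma 4.** For some $\nu\in(0,CD]$,
$$\varepsilon\sum\langle p^t,u^t\rangle+\nu\Gamma\ge c(W+DA)-C\big(D\mathcal R+bD^2\Xi+\sqrt{\varepsilon\tau}\,(Q+W)\big)-O(1).$$

**Proof:** See Appendices D and E. ∎

**Proof of Theorem 1:** By (5),
$$E^K+Z+Q/2+W\le E^0+\varepsilon\sqrt P\,M.$$
In case (a), $\varepsilon\le1/(2\tau)$. Lemma 2 then bounds the last term by $\beta W+O(1)\sqrt W$ with $\beta<1$. In case (b), that term is at most $W/2+\varepsilon M^2/2$, and Lemma 2 lets us absorb it on the left.

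In case (c), put $G=Z+Q+W+DA$. Lemma 3 and $bD=2\varepsilon\tau$ give
$$bD^2\Xi\lesssim\varepsilon\tau(G+\bar E)+O(1),\qquad D\mathcal R\lesssim\sqrt{\varepsilon\tau}\,(G+\bar E)+O(1).$$
Combining (5) with Lemmas 3 and 4 yields
$$E^K+G\lesssim\sqrt{\varepsilon\tau}\,(G+\bar E)+O(1).$$
For small $c_\theta$, this implies $E^K+G/2\le\bar E/2+O(1)$. Maximizing over horizons up to $K$ shows that $\bar E$, and hence $G$, is bounded.

In all three cases, $E^K,Z,Q,W$ are bounded in $K$. So the multipliers are bounded and the primal errors are square summable. The sums $\sum_{t\le k}(x_i^t-x_0^t)=u_i^k-u_i^0$ are bounded, which controls the second term of (3).

The worker's optimality gives $g_i(-\varepsilon p_i^t)\le\varepsilon\langle p_i^t,y_i^{s_i(t)}\rangle$. Hence
$$0\le\sum_if_i(x_i^t)+h(x_0^t)-F^\star+\sum_i\langle\lambda_i^\star,x_i^t-x_0^t\rangle\le N\rho\,(\varepsilon w^t+\langle n^t,v^t\rangle).$$
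The right side is summable, so Jensen's inequality completes (3). ∎

**Proof of Corollary 1:** We use $\varepsilon\le\rho/\sigma^2$ and $\varepsilon\kappa=g/(1+\rho/\sigma^2)$.

For (a), Theorem 2(a) gives the upper bounds. The lower bounds come from Theorem 1(a) when $\gamma=0$, from Theorem 1(b) when $g\le c/2$, and from Theorem 1(c) with $\theta=2$ when $g\ge\tau$.

Next suppose $\theta<16/\pi^2$, $\kappa\le\theta\tau^2$ and $g\ge2C_\theta$. Then some run fails, by Theorem 2(c) if $\rho\le\sigma^2$ and by Theorem 2(a) otherwise. Taking $\theta=1$, $g=2C_1$ and $\rho=g\sigma^2/\tau^2$ gives the upper bound in (b). Theorem 1(b) gives the lower bound.

For (c), let $\rho_0=\pi^2\gamma/(16N\tau^2)$ and fix $\delta\in(0,1)$. By the preceding paragraph, eventually every $\rho\ge(1+\delta)\rho_0$ admits a failing run. For $\rho\le(1-\delta)\rho_0$, we have $\varepsilon\tau\le g/\tau\to0$, so Theorem 1(c) applies. ∎

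## IV. Examples of Failure

This section proves Theorem 2. Throughout, $d=1$ and $h=0$, and time is not shifted.

### A. Two Slow Workers

Let $f_i(x)=\sigma^2x^2/2$, $x^0=0$ and $u^0=(1,-1,0,\dots,0)$. Workers 1 and 2 arrive at the multiples of $\tau$, and the others arrive at every step. By symmetry $v^t=0$, whatever $\gamma$ is. The values $a_m=u_1^{m\tau}$ satisfy
$$a_{m+1}=(1-\varepsilon)a_m-\varepsilon(\tau-1)a_{m-1},\qquad a_{-1}=0,\quad a_0=1.$$
If $\rho>\sigma^2/(\tau-2)$, the characteristic roots are complex with squared modulus $\varepsilon(\tau-1)>1$. Hence $\bar x_1^k=(u_1^k-1)/k$ is unbounded. This proves (a).

If instead $f_1=f_2=0$, the same recursion holds with $\varepsilon=1$. The run then fails for every $\rho$ and $\gamma$, although the total cost is strongly convex.

### B. Two Alternating Workers

Use the same quadratics with $N=2$, $\gamma=0$, $x^0=0$ and $u^0=(1,-1)$. Worker 1 arrives at odd times and worker 2 at even times. Let $a_t$ be the reply arriving at time $t$, and let $m_t$ be its sender's value of $u_i^t$. Then
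$$v^t=\tfrac12(a_t+a_{t-1}),\qquad m_t=-m_{t-1}+\tfrac12(a_t-a_{t-1}),\qquad a_{t+2}=\varepsilon(v^t-m_t),$$
starting from $a_0=v^0=0$, $m_0=-1$ and $a_1=-\varepsilon$. Therefore
$$\sum_ta_tq^t=\frac{-2\varepsilon q}{2+2q-3\varepsilon q^3-\varepsilon q^4}.$$
The reciprocals of the poles are the roots of $2z^4+2z^3-3\varepsilon z-\varepsilon$. For $3/4\le\varepsilon\le1$, one root lies in $(0,1]$ and another in $(-3/8,0)$. The product of the remaining two has modulus greater than $4\varepsilon/3\ge1$. So there is a pole inside the unit disc, and the averages are unbounded. This proves (b).

### C. A Resonant Cycle

Choose $\delta\in(0,1/10)$ with $(1+4\delta)\pi\sqrt\theta/4<1$. Put $\omega=\kappa^{-1/2}$, and choose $j\in[\pi/\delta,\pi/\delta+1)$ so that $m=\pi/\omega-j$ is an integer. Since $\theta\tau^2\ge\kappa\ge C_\theta$, a large $C_\theta$ makes $\omega$ small and both $m$ and $\tau$ large.

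*Costs.* Take a smooth $\psi$ with $0\le\psi'\le1$, $\psi(0)\ne0$, and $\psi(y)=\operatorname{sign}y$ for $|y|\ge2$. For small $\eta>0$, set
$$\varphi_i'(y)=(1-\eta)\psi(y)+\eta y\quad(i<N),\qquad\varphi_N'(y)=\eta y,$$
$$f_i(x)=\rho\big[(\varepsilon\varphi_i(-\,\cdot))^*(x)-x^2/2\big].$$
These costs are smooth, with $\sigma^2\le f_i''\le\rho/(\varepsilon\eta)$. The algorithm obeys (4) with $n=0$, where the variables are now centered at $0$ instead of $(x^\star,\lambda^\star)$. We have $f_N'(0)=0$, while the other $f_i'(0)$ are equal and nonzero. Thus $x^\star\ne0$.

*Schedule.* Worker $N$ always arrives. Modulo $m$, the others arrive at $1,2,\dots,t_1$ and at $t_2$, where $t_1=\lfloor(1/2-\delta)m\rfloor$ and $t_2=\lceil3m/4\rceil$. Every gap is at most $(1/4+\delta)m+2\le\tau$. For $i<N$ and $1\le t\le m$,
$$s_i(t)\in\{t_2-m\}\cup\{1,\dots,t_1\}.\tag{9}$$

*Orbit.* Call a sequence antiperiodic if a shift by $m$ reverses its sign. Let $e^t$ be the antiperiodic sequence equal to $1$ for $1\le t\le m$. Replacing $\psi(y_i^{s_i(t)})$ by $e^t$ turns (4) into a finite linear system for antiperiodic $u$ and $v$.

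First take $\eta=0$. With $\beta=1-1/N$ and $\mu=(1-\mathrm i\omega)^{-1}$, the variable $\zeta^t=\bar u^t+\mathrm i\sqrt\kappa v^t$ obeys $\zeta^t=\mu(\zeta^{t-1}-\varepsilon\beta e^t)$. Its unique antiperiodic solution is
$$\zeta^t=\frac{\varepsilon\beta}{\mathrm i\omega}\Big(1-\frac{2\mu^t}{1+\mu^m}\Big),\qquad0\le t\le m.$$
Each $u_i-\bar u$ is determined by its increments and antiperiodicity, and is at most $\varepsilon m$ in size. In particular, the linear system is nonsingular.

From $\log\mu=\mathrm i\omega-\omega^2/2+O(\omega^3)$ we get $1+\mu^m=\omega(\mathrm ij+\pi/2)+O(\omega^2)$. The constants here depend only on $\delta$. With $a=2\varepsilon\beta\kappa/j$, it follows that
$$\big|y_i^t/a-\cos(\pi t/m)\big|\le\pi/(2j)+O(\omega)\le\delta.$$
At each time listed in (9), the cosine is at least $2\delta$. So $y_i\ge\delta a>2$ at these times, once $C_\theta$ is large.

By nonsingularity, the inequalities $y_i>2$ persist for small $\eta>0$. Then $\psi(y_i^{s_i(t)})=e^t$, so the solution is an orbit of the algorithm. All workers arrive at times 1 and 2, so the state at time 1 is a valid initialization. The averages of this periodic run tend to $0\ne x^\star$. This proves (c). ∎

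## V. Concluding Remarks

Condition (2) can be relaxed to order $1/\tau$ and no further. Its order $\tau^{-2}$ is nevertheless optimal among conditions that hold for every proximal weight.

We have not determined the exact constant at $\gamma=0$, or the behavior when $\kappa/\tau^2\to16/\pi^2$. The lower bounds use designed schedules and allow a single arrival to trigger an update. Random arrivals, or a larger required number of arrivals, may permit larger penalties.

## Appendix A: Proof of Lemma 1

By (4),
$$\langle S^t,\Delta S^t\rangle=-\varepsilon\langle p^t,u^t\rangle-\langle n^t,v^t\rangle.$$
The left side equals $\Delta E^t+|\Delta S^t|^2/2$, which gives (5). The same identity holds when every variable is replaced by its difference at lag $T$. Summing that version gives (6). Dropping its monotone term and applying Cauchy–Schwarz gives (7).

Write $\langle n^t,v^{t'}\rangle=H^*(n^t)+H(v^{t'})-B_{tt'}$. The quantities $H$, $H^*$ and $B_{tt'}$ are nonnegative, and $B_{tt}=0$. Therefore
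$$|\langle n^t,v^{t'}\rangle|+|\langle n^{t'},v^t\rangle|\le\langle n^t,v^t\rangle+\langle n^{t'},v^{t'}\rangle+\langle n^t-n^{t'},v^t-v^{t'}\rangle.$$
Summing over pairs gives (8). ∎

## Appendix B: Proof of Lemma 2

Each value of $s_i(t)$ is used at most $\tau$ times, so
$$M\le(2\tau-1)\Big(\sum|\Delta u^t|^2\Big)^{1/2}+\Big(\tau\sum|v^t|^2\Big)^{1/2}+O(1).\tag{10}$$
This settles the case $\kappa\ge\tau^2$.

If $\kappa=0$, then $\bar u^t=n^t$, and $\langle\Delta\bar u^t,v^t\rangle\ge H^*(n^t)-H^*(n^{t-1})$. Squaring $\Delta u^t+v^t=-\varepsilon p^t$ and summing gives
$$\sum|\Delta u^t|^2+\sum|v^t|^2\le\varepsilon^2P+O(1).$$
The first claim follows from (10) and Cauchy–Schwarz.

Now let $\kappa\le\tau^2$. Put $U=\max_{T\le4\tau}\sum_{t>T}|S^t-S^{t-T}|^2$ and $a^t=\sum_{l=1}^tv^l$, so that
$$u_i^t+a^t=u_i^0-\varepsilon\sum_{l=1}^tp_i^l.\tag{11}$$
On a block $J$ of at most $8\tau$ consecutive times, let $\tilde a$ be $a$ minus its mean. By (4) and (11),
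$$\sum_J|\tilde a^t|^2=-\sum_J\Big\langle\tilde a^t,\ n^t+\kappa\Delta v^t+\varepsilon\sum_{l\in J,\,l\le t}\bar p^l\Big\rangle.$$
Each $\tilde a^t$ is a combination of the $v^{t'}$, $t'\in J$, with coefficients in $[-1,1]$. Young's inequality gives
$$\sum_J|\tilde a^t|^2\lesssim\sum_{J\times J}|\langle n^t,v^{t'}\rangle|+\kappa\sum_J|\Delta V^t|^2+\varepsilon^2\tau^2\sum_J|p^t|^2.$$
Sum over the blocks $(4j\tau,(4j+8)\tau]\cap[1,K]$. Using (8), (11) and $\sum|V^t|^2\le2\kappa Q+2\varepsilon^2\tau^2P$, we obtain
$$U\lesssim\tau\big(Z+\max_{T\le8\tau}Z_T\big)+\kappa Q+\varepsilon^2\tau^2P.$$
By (6), $Z_T\lesssim\varepsilon\sqrt{PU}+O(1)$ for $T\le8\tau$. Hence
$$U\lesssim\tau Z+\kappa Q+\varepsilon^2\tau^2P+O(1).\tag{12}$$

It remains to allow variable lags. For $t>6\tau$, put $t_0=t-2\tau$. If $s\in[t_0,t]$ and $t'\in(t_0-2\tau,t_0]$, then (7) gives
$$|S^s-S^{t'}|\le|S^{t_0}-S^{t_0-(s-t')}|+2\varepsilon\sum_{t-6\tau<l\le t}|p^l|.$$
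Apply this to both terms of $|S^t-S^{t'}|+|S^s-S^{t'}|$, square, and average over $t'$. Summing over $t$ yields
$$\sum_{t>6\tau}\ \max_{t-2\tau\le s\le t}|S^t-S^s|^2\lesssim U+\varepsilon^2\tau^2P.$$
By (11), the same bound holds with $a$ in place of $S$. Since $a$ is common to all workers, it also holds for $\sum_{t>6\tau}|u^t-u^{s(t)}|^2$. Add the $v$-term of (10) and use (12). ∎

## Appendix C: Proof of Lemma 3

*Preliminary bounds.* Equation (4) gives
$$|u^t-y^{s(t)}|\le\varepsilon\sum_{t-2\tau<l\le t}|p^l|+D\sqrt{2\bar E}+O(1),\qquad\int_0^R|u-Y|^2\lesssim\omega(Q+\varepsilon W).\tag{13}$$
Since $|p^t|\le|y^{s(t)}|$ and $\varepsilon\tau\le1/4$, it follows that $\max_{t\le K}|p^t|\lesssim\sqrt{\bar E}+O(1)$. Also $\sup|o_r|\lesssim\sqrt{\bar E}$. So an $r$-interval of bounded length contributes at most $Cb\bar E+O(1)$ in absolute value to $A$ or $\Gamma$. We also have $b\int_0^R|p|^2\le W$.

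If $|\delta|\le\pi$, then $J_r\cap J_{r+\delta}$ has length at least $\pi$. On such an interval, the $L^2$ norm of the derivative of a sinusoid controls its supremum. Chaining this observation gives, for $|\delta|\le L$,
$$\int\sup|o_{r+\delta}-o_r|^2\,dr+\int\|Y'-o_r'\|^2_{L^2(r-L,r+L)}\,dr\le C_L\Xi,\tag{14}$$
where $r$ ranges over $[L+\pi,R-L-\pi]$.

*The bound on $\Gamma$.* Let $\delta=\omega T\le3\pi$. After summation by parts, $\varepsilon$ times the sum in (6) equals
$$b\int\langle p(r),\,2u(r)-u(r-\delta)-u(r+\delta)\rangle\,dr,$$
up to boundary terms of size $Cb\bar E+O(1)$. Replace $u$ by $Y$, and then $Y$ by $o_r$. By (14) and Cauchy–Schwarz, this costs at most $C\sqrt{bW\Xi}$. Hence
$$Z_T+(2-2\cos\delta)\Gamma\le C\mathcal R+O(1).$$
Choosing $\delta\in[\pi/2,\pi]$ proves the first claim. For every $T\le3\pi/\omega$, we also get
$$Z_T\lesssim A+\mathcal R+O(1).\tag{15}$$

*The bound on $\Xi$.* Let $\hat u,\hat V$ be the linear interpolants of $\bar u,V$. They satisfy
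$$\hat u'=-\hat V+e_1,\qquad\hat V'=\hat u-n+e_2,$$
where $e_1=\hat V-V-b\bar p$ and $e_2=\bar u-\hat u$. The squared $L^2$ norms of $e_1$, $e_2$ and $V-\hat V$ are $\lesssim Q+bW$. On $J_r$, variation of constants shows that $\hat V(r')$ is a sinusoid plus
$$\int_{r-\pi}^{r'}\big[\cos(r'-r'')(e_2-n)(r'')+\sin(r'-r'')e_1(r'')\big]dr''.$$
The residual $V^\perp=V+o_r'$ is orthogonal to the sinusoids, so $\|V^\perp\|^2=\int_{J_r}\langle V^\perp,V\rangle$. Insert the preceding formula. The projection has the bounded kernel $\cos(r'-r'')/\pi$, so
$$\|V^\perp\|^2\lesssim\iint_{J_r\times J_r}|\langle V(r'),n(r'')\rangle|+\int_{J_r}\big(|e_1|^2+|e_2|^2+|V-\hat V|^2\big).$$
Integrate over $r$ and apply (8) with $\Lambda=\lceil2\pi/\omega\rceil+1$. The double integral contributes at most $C(Z+\max_{T\le\Lambda}Z_T)$.

On step $t$ we have $Y'-o_r'=-V^\perp-bp-\Delta V^t$. Together with (13) and (15), this gives
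$$\Xi\lesssim Z+Q+bW+A+\mathcal R+O(1).$$
Young's inequality absorbs the term $\sqrt{bW\Xi}$ in $\mathcal R$. ∎

## Appendix D: An Inequality on the Circle

Let $I$ be an interval of length $\ell\in2\pi\mathbb N$. We use the following fact repeatedly.

**(F)** Suppose $|r-s(r)|\le D'<\pi/2$ on $I$. For every unit vector $e\in\mathbb R^2$, we have $\langle e,z(s(r))\rangle\ge c$ on a set of measure at least $c\ell$, where $c>0$ depends only on $D'$.

Indeed, take those $r$ within $(\pi/2-D')/2$ of the angle of $e$, modulo $2\pi$.

**Lemma 5.** Partition $I$ into finitely many consecutive intervals $I_m$. On $I_m$, let $s=s_m$ and $q=q_m\in\mathbb R^2$. Assume that $s_m$ is increasing, $|r-s(r)|\le\bar D<\pi/2$, and $\max s-\min s\le\ell-1$. Suppose there are a differentiable convex $\Phi$ on $\mathbb R^2$ and $\xi\ge0$ such that, for all $m,m'$ and $\zeta\in\mathbb R^2$,
$$\langle q_m-\nabla\Phi(\zeta),z(s_m)-\zeta\rangle\ge-\xi,\tag{16}$$
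$$\langle q_m-q_{m'},z(s_m)-z(s_{m'})\rangle\ge-\xi|s_m-s_{m'}|.\tag{17}$$
Then, with $\bar q$ the mean of $q$ and constants depending only on $\bar D$,
$$\int_I\langle q,z\rangle\ge c\int_I|q-\bar q|-C\ell\xi.$$

**Proof:** Subtracting $\bar q$ from $q$ and $\nabla\Phi$, assume $\bar q=0$. Put $D'=(\bar D+\pi/2)/2$ and $c_1=\cos^2(D')/\pi$.

*Step 1: exact gradients.* Let $\vartheta$ be a nondecreasing step function on $I$ with $|r-\vartheta(r)|\le D'$ and $\max\vartheta-\min\vartheta<\ell$. For $0<\eta<1$, put $\zeta(r)=(1-\eta)z(\vartheta(r))$ and $q^\circ=\nabla\Phi(\zeta)$. We claim that, for some $a_0\in\mathbb R^2$,
$$\int_I\langle q^\circ-a_0,z\rangle\ge c_1\int_I|q^\circ-a_0|.\tag{18}$$

The points $\zeta(r)$ are the vertices of a convex polygon, whose interior contains $0$ by (F). Let $\hat\Phi$ be the convex envelope of the values of $\Phi$ at these vertices, with value $+\infty$ outside the polygon. We have $\hat\Phi\ge\Phi$, with equality at the vertices. Hence $q^\circ(r)\in\partial\hat\Phi(\zeta(r))$.

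The function $\hat\Phi$ is piecewise affine on a triangulation by noncrossing diagonals. Adding up its bends across these diagonals shows that, on the polygon,
$$\hat\Phi(\zeta)=\text{const}+\langle a_0,\zeta\rangle+\sum_j\mu_j(\langle e_j,\zeta\rangle-d_j)_+,$$
with unit vectors $e_j$ and $\mu_j\ge0$. We orient $e_j$ so that $d_j\ge0$. The normal cone at a vertex is generated by the outward normals of its two sides.

Consequently, $q^\circ-a_0$ is a nonnegative combination of functions $e\,\mathbf 1\{\zeta(r)\in\mathcal A\}$. Here $\mathcal A$ is an arc centered in the unit direction $e$, of half-width $\alpha\le\pi/2$, which may include either endpoint. Fractional values at endpoints are convex combinations of such indicators.

It suffices to check (18) for one such function. Rotate so that $e=(1,0)$, and extend $\vartheta$ by $\vartheta(r+\ell)=\vartheta(r)+\ell$. By monotonicity, each passage through $\mathcal A$ occupies, modulo $2\pi$, an interval $(-\alpha+\delta_1,\alpha+\delta_2)$ with $|\delta_1|,|\delta_2|\le D'$. Its length $l$ is at most $\pi+2D'$. The integral of $\cos r$ over it is
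$$2\sin\frac l2\,\cos\frac{\delta_1+\delta_2}2\ge c_1l.$$
This proves (18).

*Step 2: choice of $\vartheta$.* Let $\hat q=q/|q|$, with $\hat q=0$ where $q=0$. Put $k=z-\frac{c_1}4(\hat q-\ell^{-1}\int_I\hat q)$. Then
$$\int_Ik=0,\qquad|k-z|\le\frac{c_1}2,\qquad\int_I\langle q,k\rangle=\int_I\langle q,z\rangle-\frac{c_1}4\int_I|q|.\tag{19}$$
Write the mean of $k$ on $I_m$ as $k_m=\alpha_mz(s_m)+\beta_mz'(s_m)$. We have $c_1\le\alpha_m\le2$ and $|\beta_m|\le2$.

Let $\vartheta_m$ be the nondecreasing least-squares fit to $s_m-\eta\beta_m/\alpha_m$, with weights $|I_m|\alpha_m$. We use two standard properties of this fit [13]. The fitting map is nonexpansive in the maximum norm. On each block where the fit is constant, the weighted residuals have nonnegative initial partial sums and total zero.

The first property gives $|\vartheta_m-s_m|\le2\eta/c_1$, so Step 1 applies for small $\eta$. Put $\tilde\beta_m=\alpha_m(s_m-\vartheta_m)/\eta$, which is bounded. By the second property, the numbers $|I_m|(\tilde\beta_m-\beta_m)$ have nonnegative partial sums and total zero on each block. Finally, put $\tilde k_m=\alpha_m(z(s_m)-\zeta_m)/\eta$. Taylor expansion gives
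$$k_m-\tilde k_m=(\beta_m-\tilde\beta_m)z'(\vartheta_m)+O(\eta).\tag{20}$$

*Step 3: comparison.* For $m<m'$ in one block, (17) implies
$$\langle q_{m'}-q_m,z'(\vartheta_m)\rangle\ge-2\xi-C\eta(|q_m|+|q_{m'}|).$$
The partial-sum property lets us match the positive mass of $|I_m|(\tilde\beta_m-\beta_m)$ with negative mass at later indices of the same block. Summing the last inequality over this matching and using (20),
$$\int_I\langle q,k\rangle\ge\sum_m|I_m|\langle q_m,\tilde k_m\rangle-C\eta\int_I|q|-C\ell\xi.$$
By (16), $\langle q_m-q_m^\circ,\tilde k_m\rangle\ge-2\xi/\eta$. Since $q^\circ$ is constant on blocks, (18)–(20) give
$$\sum_m|I_m|\langle q_m^\circ,\tilde k_m\rangle\ge\int_I\langle q^\circ,k\rangle-C\eta\int_I|q^\circ|\ge\frac{c_1}2\int_I|q^\circ-a_0|-C\eta\int_I|q^\circ|.$$
To bound $a_0$, use (16) once more:
$$\langle a_0,z(s_m)-\zeta_{m'}\rangle\le2|q_m|+2|q^\circ_{m'}-a_0|+\xi.$$
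Average over the sets given by (F), for $s$ in the direction $a_0$ and for $\vartheta$ in the direction $-a_0$. This yields $\ell|a_0|\lesssim\int_I|q|+\int_I|q^\circ-a_0|+\ell\xi$. Altogether,
$$\int_I\langle q,k\rangle\ge\Big(\frac{c_1}2-C\eta\Big)\int_I|q^\circ-a_0|-C\eta\int_I|q|-\frac{C\ell\xi}\eta.$$
Fix $\eta$ small and apply (19). ∎

## Appendix E: Proof of Lemma 4

Fix a worker and omit its index, so that $w=\langle p,Y(s)\rangle$. Let $I=[a,a+\ell]$ with $\ell\in2\pi\mathbb N$, and write $o=o_a=Bz$ and $q=B^{\mathsf T}p$. Put
$$\xi=\int_{a-2\pi}^{a+\ell+2\pi}|Y'-o'|^2,\qquad\mathcal E=|q(a)|+\int_{a-\pi}^{a+\pi}|q|+\int_{a+\ell-\pi}^{a+\ell+\pi}|q|.$$
We first prove that, for all large $\ell$,
$$\int_I\langle p,Y+\nu o\rangle\ge c\int_I(w+D|q|)-CD\mathcal E-C_\ell D^2\xi.\tag{21}$$
Here $c$, $C$ and $\nu\in(0,CD]$ do not depend on $\ell$, $a$ or the worker.

Write $Y=\text{const}+o+e$ with $e(a)=0$. On the enlarged window, $\sup|e|^2\le C_\ell\xi$. Let "err" denote any term bounded by $C_\ell(\xi\int_Iw)^{1/2}$. Since $w\ge\varphi(Y(s))\ge0$, convexity gives, for $r,r'\in I$,
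$$w(r')\ge\langle q(r),z(s(r'))-z(s(r))\rangle-2|p(r)|\sup|e|.\tag{22}$$
Since $\int_I|e-e(s)|^2\le D^2\xi$, we also have
$$\int_I\langle p,Y\rangle\ge\int_Iw+\int_I\langle q,z-z(s)\rangle-D\,\mathrm{err}.\tag{23}$$

*Small $D$.* For each $r$, average (22) over the $r'$ given by (F) in the direction $q(r)$. Integrate over $r$ and use $|z-z(s)|\le D$ to get
$$(c-D)\int_I|q|\le C\int_Iw+\int_I\langle p,o\rangle+\mathrm{err}.$$
Multiply by $\nu=4D/c$ and combine with (23). Young's inequality gives (21) whenever $D\le D_0$, for a small constant $D_0>0$.

*The case $D>D_0$.* Now $D$ is comparable to a constant. Let $r_1=\sup\{r:s(r)\le s(a)+\ell-1\}$. The endpoints of $\tilde I=(r_1-\ell,r_1)$ lie within $\pi$ of those of $I$. On $\tilde I$, use the data $s(\max\{r,a\})$ and $q(\max\{r,a\})$. Their delays lie in $[-1,D]$, and their sample times span at most $\ell-1$.

Take $\Phi(\zeta)=\varphi(\text{const}+B\zeta)$, with the constant from the decomposition of $Y$. By cocoercivity, the left sides of (16) and (17) are at least $-|e(s_m)|^2/4$ and $-|e(s_m)-e(s_{m'})|^2/4$, respectively. So Lemma 5 applies on $\tilde I$ with $C_\ell\xi$ in place of $\xi$. Returning to $I$, we obtain a vector $\bar q$ with
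$$c\int_I|q-\bar q|\le\int_I\langle p,o\rangle+C(\mathcal E+|\bar q|)+C_\ell\xi.\tag{24}$$

Next, average (22) over the $r$ given by (F) in the direction $-\bar q$, and integrate over $r'$:
$$\int_Iw\ge\int_I\langle\bar q,z(s)\rangle+c\ell|\bar q|-C\int_I|q-\bar q|-\mathrm{err}.$$
In (23), apply this bound to all but a small fixed fraction of $\int_Iw$. Since $\int_Iz=0$, the result is
$$\int_I\langle p,Y\rangle\ge c\Big(\int_Iw+\ell|\bar q|\Big)-C\int_I|q-\bar q|-\mathrm{err}.$$
Combine this with a large constant multiple $\nu$ of (24). Then take $\ell$ large enough to absorb $\nu C|\bar q|$. This proves (21).

*Averaging the windows.* Multiply (21) by $b/\ell$, integrate over $a\in[\ell+3\pi,R-\ell-3\pi]$, and average over workers. Integrals over $I$ acquire a weight $\chi(r)\in[0,1]$, which equals $1$ outside two end zones of bounded length.

In the terms containing $o$ or $q$, replace $o_a$ by $o_r$ and remove $\chi$. By (14) and the preliminary bounds of Appendix C, this costs at most $C_\ell D\mathcal R+O(1)$. The terms $\mathcal E$ then contribute at most $CDA/\ell$. Fix $\ell$ large enough to absorb them. We obtain
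$$b\int\chi\langle p,Y\rangle+\nu\Gamma\ge c\Big(b\int\chi w+DA\Big)-C(D\mathcal R+bD^2\Xi)-O(1).$$

By (13), replacing $Y$ with $u$ on the left costs at most $C\sqrt\varepsilon(Q+W)$. On the end zones, use $\langle p,u\rangle\ge w/2-|u-Y(s)|^2/2$ together with (13):
$$b\int(1-\chi)\langle p,u\rangle\ge\frac b2\int(1-\chi)w-C\big((\varepsilon\tau)^2W+bD^2\bar E\big)-O(1).$$
Adding the last two estimates proves the lemma, since $b\int_0^R\langle p,u\rangle=\varepsilon\sum\langle p^t,u^t\rangle$. ∎
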